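# Colored minority games in thin markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little trading an efficient market needs. The setting is the colored minority game with exogenous events and two independently drawn strategies per agent. The mean number $c$ of traders per event diverges, however slowly, with the number $N$ of agents, and the relative trading frequencies have a limiting distribution of unit mean. Above the mean-field critical point a finite fraction of the events is predictable. Below it we prove that this fraction is at most $e^{-(1-o(1))c}$, but exact efficiency requires crossing a second threshold. For bounded relative frequencies this lies at $c=\frac12\ln N+\ln\ln N$, with a Gumbel law in the critical window. For Zipf frequencies with exponent $z<1$ it lies at $c\sim\max(\frac12,z)\ln N$. In the bounded case, below the second threshold, almost all predictable events come in pairs, within which excess returns are exactly inversely proportional to the probabilities of the events. If the two strategies of an agent share a trading calendar, the second threshold moves to $c\sim(4+2\sqrt3)\ln N$.

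## 1 Introduction

The Minority Game (MG) [1] shows how adaptive traders can make a market unpredictable. According to its replica solution [2], they remove every arbitrage as soon as the number $\alpha$ of events per agent falls below $\alpha_c=0.3374\ldots$

Marsili and Piai [3] colored the model by letting agent $i$ trade on only a fraction $f_i$ of the events. They found that the transition survives, with a critical point that depends on the distribution of the $f_i$. For events of unequal probabilities they found, building on [4], that in the inefficient phase the largest arbitrages sit on the rarest events. De Martino [5] studied the dynamics with many frequencies, and further time-scales were introduced in [6].

The critical point of [3] does not change if all the $f_i$ are divided by the same number. Taken literally, it allows an efficient market in which almost nobody trades. How far can trading really be slowed down, and where does arbitrage first reappear?

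We find that for $\alpha<\alpha_c$ a logarithmic number of traders per event is needed. Under a mild bound on the fastest agent, efficiency is lost when a single agent becomes *frustrated*: each of her strategies trades on an event where nobody can take the other side. This gives the limiting probability that the market is efficient (Section 3).

Our second question concerns the arbitrages that survive below this volume. For bounded relative frequencies we count them and compute almost all of them exactly. They obey a local form of the inverse-frequency law of [3], in the phase where mean-field theory predicts no arbitrage (Section 4).

To our knowledge this regime has not been studied. The dilute MG of [7] removes links between agents but keeps the strategies dense. In probability theory, the sparse–dense equivalence of Korada and Montanari [8] controls normalized free energies, which cannot distinguish a small predictability from a vanishing one. Universality theorems for exact feasibility, such as [9, 10], assume uniformly subgaussian normalized entries, and this excludes $f_i\to0$. That local defects should decide a global property at logarithmic degree is familiar from the rank of sparse matrices [11]. Our main task is to prove such a principle under the constraints of the MG, for all $\alpha<\alpha_c$. The proofs are in the appendix.

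## 2 The Minority Game with sparse strategies

There are $N$ agents and $P$ events, with $P/N\to\alpha>0$. At each time an event $\mu(t)$ is drawn independently, with arbitrary probabilities $\rho^\mu>0$. Agent $i$ has two strategies $s=\pm1$, with entries $a^\mu_{s,i}\in\{0,\pm1\}$. She plays $s_i(t)=s$ with probability proportional to $e^{\Gamma U_{s,i}(t)}$, where $\Gamma>0$ and

$$U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}A(t)/N,\qquad A(t)=\sum_j a^{\mu(t)}_{s_j(t),j}.\tag{1}$$

The entries are independent (except in Section 3.1), with the distribution of [3]:

$$\mathrm{Prob}(a^\mu_{s,i}=1)=\mathrm{Prob}(a^\mu_{s,i}=-1)=f_i/2,\qquad 0<f_i\le1.\tag{2}$$

We separate the volume of trade from its color by writing

$$c=\sum_i f_i,\qquad w_i=Nf_i/c .$$

**Standing assumptions.** The $f_i$ are deterministic and may depend on $N$. The volume satisfies $c\to\infty$. The empirical distribution of the relative frequencies $w_i$ converges weakly to a law $\nu$ on $(0,\infty)$ of mean one.

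In particular the $w_i$ are uniformly integrable. The regime of [3] is $c\propto N$. We write "whp" for "with probability tending to one over the draw of the strategies".

Put $\omega_i^\mu=(a^\mu_{+,i}+a^\mu_{-,i})/2$ and $\xi_i^\mu=(a^\mu_{+,i}-a^\mu_{-,i})/2$, and define

$$r^\mu(m)=\sum_i(\omega_i^\mu+m_i\xi_i^\mu),\qquad H=\min_{m\in[-1,1]^N}\sum_\mu\rho^\mu r^\mu(m)^2.\tag{3}$$

By strict convexity all minimizers $m^*$ give the same vector $r_*$. The time average of $A$ conditional on $\mu$ is $\langle A|\mu\rangle=r_*^\mu$, so $H$ is the predictability. This description of the stationary state is due to [2], and Appendix A.1 checks that it needs no density assumption. We call

$$S=\{\mu:\ r_*^\mu\ne0\}$$

the set of *predictable events*. The market is efficient when $S$ is empty.

With $g$ a standard normal variable and $w\sim\nu$ independent of it, the mean-field critical point is given by

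$$1-\alpha_c=\min_{\zeta\ge0}\Big\{\zeta^2+\mathbb E\,(|g|-\zeta\sqrt w)_+^2\Big\}.\tag{4}$$

At the minimum, $\alpha_c=\mathbb E\,\mathrm{erf}(\zeta\sqrt{w/2})$. This is the condition of [3], with $\sqrt f$ where that paper has $f$. The root appears because the variance of (2) is $f_i$. Since $(|g|-\zeta u)_+^2$ is convex and decreasing in $u$, and $\mathbb E\sqrt w\le1$, Jensen's inequality gives $\alpha_c\le0.3374\ldots$ We do not treat $\alpha=\alpha_c$.

## 3 Agents trading rarely

At any diverging volume, $\alpha_c$ separates extended from localized arbitrage.

**Theorem 1.**
*(a) If $\alpha>\alpha_c$, there is $\kappa>0$ such that whp $|S|\ge\kappa P$.*

*(b) If $\alpha<\alpha_c$ and $\varepsilon>0$, then whp $|S|\le Pe^{-(1-\varepsilon)c}$.*

Thus $(1+\varepsilon)\ln N$ traders per event always suffice for efficiency below $\alpha_c$.

To see why some volume is needed, call an event *unanimous* if it carries no two entries of opposite signs. There are about $2Pe^{-c}$ of these. One such event is usually harmless, because each agent concerned can avoid it by playing her other strategy. Call an agent *frustrated* if each of her two strategies has a nonzero entry on some unanimous event. Whatever she plays, nobody can offset her trade, and $H>0$.

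Under the assumptions of the next theorem this is, whp, the only obstruction. Set

$$\lambda_i=Pf_ie^{-c},\qquad \Lambda=\sum_i\lambda_i^2 .$$

**Theorem 2.** *Let $\alpha<\alpha_c$, and suppose that $\max_i w_i\le N^{1-\theta}$ for some fixed $\theta>0$. Then*

$$\mathrm{Prob}(H=0)=\prod_{i=1}^N\Big[1-(1-e^{-\lambda_i})^2\Big]+o(1).\tag{5}$$

*In particular the market is efficient whp if and only if $\Lambda\to0$, and inefficient whp if and only if $\Lambda\to\infty$.*

If the $w_i$ are uniformly bounded, then $\Lambda\sim\alpha^2\,\mathbb E w^2\,Nc^2e^{-2c}$. For $c=\frac12\ln N+\ln\ln N+x$, Eq. (5) becomes

$$\mathrm{Prob}(H=0)\to\exp\Big(-\tfrac14\alpha^2\,\mathbb Ew^2\,e^{-2x}\Big).\tag{6}$$

This covers the density $\gamma f^{\gamma-1}$ of [3] with all frequencies scaled down by a common factor. In that case $\mathbb Ew^2=(\gamma+1)^2/[\gamma(\gamma+2)]$.

A few very active traders can change the leading order. For $f_i\propto i^{-z}$ with $0<z<1$, the condition $\Lambda\asymp1$ places the threshold at

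$$c\sim\max(\tfrac12,z)\,\ln N.$$

If $z>\frac12$ and $c=z\ln N+\ln\ln N+x$, the limit of (5) is the infinite product with $\lambda_i=\alpha z(1-z)e^{-x}i^{-z}$. Efficiency is then decided by the fastest individuals, because they are the most likely to be frustrated. Taking $z$ close to 1 shows that the exponent in Theorem 1(b) cannot be improved in general.

### 3.1 Strategies with a common calendar

Eq. (2) admits a second reading. Independently for each $(i,\mu)$, both entries vanish with probability $1-f_i$, and otherwise they are independent signs. An agent can then no longer abstain by switching strategy.

**Theorem 3.** *With a common calendar, let $\alpha<\alpha_c$ and $\varepsilon>0$. Then whp $H=0$ if $c\ge(4+2\sqrt3+\varepsilon)\ln N$, and whp $H>0$ if $c\le(4+2\sqrt3-\varepsilon)\ln N$.*

The two readings have the same covariances and the same $\alpha_c$. Yet for bounded $w_i$ the volumes they need differ by a factor $8+4\sqrt3\approx15$.

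## 4 Residual arbitrage and the frequency of events

We return to independent entries and look below the window (6). The event probabilities $\rho^\mu$ play no role in whether $H$ vanishes, but they decide how the remaining arbitrage is shared.

**Theorem 4.** *Let $\alpha<\alpha_c$, let the $w_i$ be uniformly bounded, and suppose that $c-\frac12\ln N-\ln\ln N\to-\infty$. Then whp $|S|=(2+o(1))\Lambda$. All but $o(\Lambda)$ of the predictable events form disjoint pairs $\{\mu,\mu'\}$, each attached to one frustrated agent, on which*

$$|\langle A|\mu\rangle|=\frac1{1+\rho^\mu/\rho^{\mu'}},\qquad |\langle A|\mu'\rangle|=\frac1{1+\rho^{\mu'}/\rho^{\mu}}.\tag{7}$$

*If moreover $\rho^\mu=1/P$, then whp $H=(\frac12+o(1))\,\alpha\,\mathbb Ew^2\,c^2e^{-2c}$.*

For $\alpha>\alpha_c$, Ref. [3] predicts typical excess returns proportional to $1/(1+\tau\chi)$, where $\tau=P\rho^\mu$ and $\chi$ is a susceptibility of the whole market. Eq. (7) has the same form, with $\chi$ replaced by $1/(P\rho^{\mu'})$. It is an identity for individual events: within a pair, $\rho^\mu|\langle A|\mu\rangle|$ is constant. The frustrated agent has to leave an imbalance somewhere, and she leaves most of it on the rarer event.

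## Appendix

We first find strategies that nearly cancel the excess returns (A.2). We then correct them so that the returns vanish exactly outside $o(N/c)$ events (A.3, A.4). Finally we enumerate what can occur on so small a set (A.5–A.7).

Agent $i$ *meets* $\mu$ if one of her entries at $\mu$ is nonzero. Let $d^\mu$ be the number of agents meeting $\mu$. For a set $V$ of events, let $d_i(V)$ be the number of its events met by $i$, and let $\partial V=\{i:d_i(V)>0\}$. Write $\Xi u=\sum_iu_i\xi_i$. A bound $o(\cdot)$ that holds whp refers to a suitable deterministic sequence.

Sections A.1–A.4 use only the following properties, which also hold for a common calendar. The pairs $(\omega_i^\mu,\xi_i^\mu)$ are independent and centered, have covariance matrix $f_i/2$ times the identity, and are nonzero with probability at most $2f_i$.

### A.1 The stationary state

This is the conditional gradient argument of [12]. Fix $N$ and the strategies, and let $(u,v)=\sum_\mu\rho^\mu u^\mu v^\mu$. Let $m(t)$ be the mean of $s(t)$ given the past, let $v_t=r(m(t))$, and let $\bar v_t$ be the average of $v_0,\dots,v_{t-1}$. Put

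$$y_t^\mu=\frac1{t\rho^\mu}\sum_{t'<t}A(t')\,\delta_{\mu,\mu(t')}.$$

The strong law for bounded martingale differences gives $y_t-\bar v_t\to0$ almost surely. By (1), $m_i(t)=\tanh[\mathrm{const}_i-\Gamma t(\xi_i,y_t)/N]$. So $m(t)$ minimizes $(y_t,r(m))$ up to $O(1/t)$, and hence $(\bar v_t,v_t)\le(\bar v_t,r_*)+o(1)$.

With $\Delta_t=(\bar v_t,\bar v_t)-H\ge0$, this implies $2(\bar v_t,v_t-\bar v_t)\le-\Delta_t+o(1)$, and therefore $(t+1)\Delta_{t+1}\le t\Delta_t+o(1)$. Thus $\Delta_t\to0$, and $y_t\to r_*$ almost surely.

### A.2 Comparison with a Gaussian market

**Lemma 1.**
*(a) If $\alpha<\alpha_c$, there is $\ell<1$ such that whp some $m^0\in[-\ell,\ell]^N$ has $\|r(m^0)\|_2=o(\sqrt{cN})$.*

*(b) If $\alpha>\alpha_c$, there is $\kappa>0$ such that whp $\|r(m)\|_1\ge\kappa N\sqrt c$ for all $m\in[-1,1]^N$.*

*Proof.* Let $G$ be a $P\times(N+1)$ standard Gaussian matrix, and let $v(m)=(1,(m_i\sqrt{w_i/N})_i)$. The field $\sqrt{c/2}\,Gv(m)$ has the covariance of $r(m)$. For $p\in\{1,2\}$ and $0<\ell\le1$ put

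$$\mathcal E(m)=\sum_\mu|r^\mu(m)/\sqrt c|^p,\qquad D=\frac1N\min_{[-\ell,\ell]^N}\mathcal E,$$

and let $\tilde D$ be the Gaussian analogue. We show by Lindeberg replacement, in the spirit of [8], that $D-\mathbb E\tilde D\to0$ in probability.

Let $F=-(\beta N)^{-1}\ln\int e^{-\beta\mathcal E}dm$, where $\beta>1$ and $dm$ is the uniform probability on the cube. Restrict the integral to the cube shrunk by a factor $\beta$ towards a minimizer. Convexity and Jensen's inequality give, in both models,

$$0\le F-D\le\frac1\beta\Big(\ln\beta+\frac1N\int\mathcal E\,dm\Big),\qquad \mathbb E\int\mathcal E\,dm\le P.$$

Adding row $\mu$ increases $\beta NF$ by $\Delta=-\ln\langle e^{-\beta|r^\mu/\sqrt c|^p}\rangle'$, where $\langle\cdot\rangle'$ is the Gibbs average defined by the other rows. We have $0\le\Delta\le\beta\langle|r^\mu/\sqrt c|^p\rangle'$, so $\mathbb E\Delta^2\le4\beta^2$. The Efron–Stein inequality gives $\mathrm{Var}\,F=O(1/N)$.

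The $k$-th moment of $e^{-\Delta}$ is an average, over replicas $m^1,\dots,m^k$, of the expectation of a bounded Lipschitz function of $(r^\mu(m^j)/\sqrt c)_{j\le k}$. This vector is a sum of independent centered terms with coordinates at most $c^{-1/2}$, and its variances are at most 1. By the central limit theorem, making row $\mu$ Gaussian changes the moment by $o(1)$, uniformly in the other rows. Polynomial approximation on $[0,1]$ and the bound on $\mathbb E\Delta^2$ show that $\mathbb E\Delta$ changes by $o(1)$ too. Replacing all rows in turn therefore changes $\mathbb EF$ by $o(1)$. Letting $\beta\to\infty$ proves the claim.

Now consider the cone $\mathcal C_\ell=\{(t,u):|u_i|\le\ell t\sqrt{w_i/N}\}$. Its statistical dimension is $\delta_\ell=N+1-\mathbb E\,\mathrm{dist}^2(\mathbf g,\mathcal C_\ell)$, where $\mathbf g$ is standard Gaussian and

$$\frac1N\mathrm{dist}^2(\mathbf g,\mathcal C_\ell)=\min_{\zeta\ge0}\Big\{\Big(\zeta-\frac{g_0}{\sqrt N}\Big)^2+\frac1N\sum_i(|g_i|-\ell\zeta\sqrt{w_i})_+^2\Big\}.$$

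By the law of large numbers and convexity in $\zeta$, the ratio $\delta_\ell/N$ has a limit. This limit is continuous in $\ell$ and equals $\alpha_c$ at $\ell=1$.

(a) Choose $\ell<1$ with $\lim\delta_\ell/N>\alpha$. By [13, Theorem I], a uniformly random subspace of codimension $P$ meets a convex cone nontrivially whp if the statistical dimension exceeds $P$ by much more than $\sqrt N$. Applied to $\ker G$, this gives $\tilde D=0$ whp. Since $\tilde D$ is bounded in $L^2$ (take $m=0$), we get $\mathbb E\tilde D\to0$. Take $p=2$.

(b) For compact subsets $\mathcal V,\mathcal Y$ of the unit spheres and standard Gaussian vectors $\mathbf g,\mathbf h$, Gordon's inequality [14] states that

$$\mathbb E\min_{v\in\mathcal V}\max_{y\in\mathcal Y}y\cdot Gv\ \ge\ \mathbb E\max_{\mathcal Y}\mathbf h\cdot y-\mathbb E\max_{\mathcal V}\mathbf g\cdot v .$$

Let $\mathcal V$ be the unit vectors of $\mathcal C_1$, so that the last expectation is at most $\sqrt{\delta_1}$. Let $\mathcal Y$ be the unit vectors with $\|y\|_\infty\le K/\sqrt P$. Truncating $\mathbf h$ shows that the first expectation on the right is at least $(1-\varepsilon)\sqrt P$ for $K=K(\varepsilon)$ large. As $\|v(m)\|_2\ge1$, it follows that $\mathbb E\min_m\|Gv(m)\|_1$ is at least a positive multiple of $N$. Take $p=\ell=1$. ∎

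### A.3 Three estimates on sparse strategies

Chernoff's bound gives $\mathrm{Prob}(d^\mu\ge x)\le e^{6c}4^{-x}$. Hence whp

$$\sum_{\mu:\,d^\mu>8c}(d^\mu)^2\le Ne^{-3c}.\tag{8}$$

**Lemma 2.** *There is $C_0\ge1$ such that whp $\|\Xi u\|_2\le C_0\sqrt{cN}$ for all $u\in[-1,1]^N$. Given $s_N=o(N)$, whp $\|\Xi u\|_2=o(\sqrt{cN})$ for all such $u$ with at most $s_N$ nonzero coordinates.*

*Proof.* By convexity we may take $u\in\{0,\pm1\}^N$. By (8) we may discard the rows with $d^\mu>8c$. The variables $W^\mu=c^{-1/2}(\Xi u)^\mu\,1\{d^\mu\le8c\}$ are independent and bounded by $8\sqrt c$. Bernstein's inequality gives $\mathrm{Prob}(|W^\mu|>t)\le2e^{-t^2/7}$, so $\mathbb Ee^{(W^\mu)^2/8}\le C$. Markov's inequality and a union bound over $3^N$ vectors prove the first claim.

For small supports, $\mathbb E(W^\mu)^2\le\sum_iw_iu_i^2/(2N)\to0$ uniformly, by uniform integrability. Hence $\mathbb Ee^{(W^\mu)^2/16}\to1$, and $\mathrm{Prob}(\sum_\mu(W^\mu)^2>\varepsilon N)\le e^{-\varepsilon N/16+o(N)}$. There are only $e^{o(N)}$ such vectors. ∎

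By duality, the first claim reads

$$\sum_i|\xi_i\cdot y|\le C_0\sqrt{cN}\,\|y\|_2\quad\text{for all }y\in\mathbb R^P.\tag{9}$$

*Proof of Theorem 1(a).* By Chebyshev's inequality $\|r(0)\|_2^2\le cP$ whp, so Lemma 2 gives $\|r_*\|_2=O(\sqrt{cN})$. Now use $|S|\ge\|r_*\|_1^2/\|r_*\|_2^2$ and Lemma 1(b). ∎

From now on $\alpha<\alpha_c$, so $P\le N/2$ for large $N$. Define the number of collisions in $V$ by

$$\mathrm{col}_L(V)=\sum_{i:\,w_i\le L}(d_i(V)-1)_+ .$$

**Lemma 3.** *For all $L,\varepsilon>0$ there is $\eta>0$ such that whp $\mathrm{col}_L(V)\le\varepsilon c|V|$ whenever $|V|\le\eta N/c$.*

*Proof.* Let $|V|=k$ and $x=2Lck/N\le2L\eta<1$. For $w_i\le L$ we have $\mathrm{Prob}(d_i=j)\le x^j/j!$, so $\mathbb E\,x^{-(d_i-1)_+}\le e^x$. The bound thus fails for $V$ with probability at most $e^{2Lck}x^{\varepsilon ck}$. There are at most $(2eLc/x)^k$ sets of size $k$. The sum over $k\ge1$ tends to zero if $(2L\eta)^\varepsilon\le e^{-3L}$. ∎

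Fix $L\ge 1$ so that $I=\{i:1/L\le w_i\le L\}$ satisfies $|I|\ge0.9N$ and $\sum_{i\in I}f_i\ge0.9c$ for large $N$. The next proof adapts the splitting of the sphere used for smallest singular values in [15].

**Lemma 4.** *Let $\eta\le1/(20L)$ and $K>0$. There is $\kappa>0$ such that whp*

$$\Psi_V(y):=\sum_{i\in I\setminus\partial V}\min(|\xi_i\cdot y|,1)\ge\kappa N$$

*for all $V$ with $|V|\le\eta N/c$ and all $y$ vanishing on $V$ with $\|y\|_2^2=N/c$ and $\|y\|_\infty\le K$.*

*Proof.* Write $|y|=\sqrt{c/N}\,\|y\|_2$. By (9), $\Psi_V$ is $C_0N$-Lipschitz in this norm. There are $e^{o(N)}$ sets $V$, and an agent of $I$ lies in $\partial V$ with probability at most $0.1$. By Hoeffding's inequality, whp $|I\setminus\partial V|\ge0.7N$ for all $V$.

Fix $V$ and condition on its rows, with this bound holding. The failure probabilities below are exponentially small in $N$, so they can be summed over $V$. Split $y=y'+y''$, where $y'$ keeps the coordinates of modulus greater than $c^{-1/4}$. There are at most $N/\sqrt c$ of these. Let $\delta\le\frac12$ be a constant, chosen below.

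*Case $|y''|\le\delta$.* Then $y'$ belongs to the set of vectors $\hat y$ that vanish on $V$, have at most $N/\sqrt c$ nonzero coordinates, and satisfy $\frac12\le|\hat y|\le1$ and $\|\hat y\|_\infty\le K$. For such $\hat y$ and $i\in I$, the variable $\xi_i\cdot\hat y$ has variance at least $1/(8L)$ and fourth moment at most $C(K,L)$. The Paley–Zygmund and Hoeffding inequalities give $\Psi_V(\hat y)\ge\kappa_1N$ except with exponentially small probability, where $\kappa_1=\kappa_1(K,L)\in(0,1)$. The set has a $\delta$-net of size $e^{o(N)}$. With $\delta=\kappa_1/(4C_0)$ we obtain $\Psi_V(y)\ge\kappa_1N/2$.

*Case $|y''|>\delta$.* Take an $\varepsilon$-net inside this set of vectors, of size at most $(3/\varepsilon)^{N/2}$. For a net point $\hat y$, apply the Berry–Esseen theorem to $\xi_i\cdot\hat y''$, conditionally on $\xi_i\cdot\hat y'$. It gives

$$\mathrm{Prob}(|\xi_i\cdot\hat y|\le t)\le C(t+c^{-1/4}),\qquad C=C(\delta,L).$$

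Put $t=10(C_0+1)\varepsilon<1$. If $\Psi_V(y)<\varepsilon N$, the nearest net point has $\Psi_V(\hat y)<tN/10$. Then at least $0.6N$ agents of $I$ have $|\xi_i\cdot\hat y|\le t$. The probability that some net point has this property is at most $(3/\varepsilon)^{N/2}2^N(2Ct)^{0.6N}$, which is exponentially small for small $\varepsilon$. ∎

### A.4 From approximate to exact cancellation

**Lemma 5.** *Whp $|S|=o(N/c)$.*

*Proof.* Take $\ell$ and $m^0$ from Lemma 1. Take $\eta\le1/(20L)$ as in Lemma 3 for the pair $(L,1/16)$, and put $K=32C_0/\eta$. Let $\varepsilon\le1/24$ be a constant, chosen in Step 3. Choose $L'$ with $\sum_{w_i>L'}f_i\le\varepsilon c/4$.

*Step 1: setting aside a few events.* Let $T_0$ consist of the events $\mu$ with at least one of the following properties:

- $|r^\mu(m^0)|>\varepsilon c$;
- $\sum_{i\in I}|\xi_i^\mu|<c/3$;
- more than $\varepsilon c$ agents with $w_i>L'$ meet $\mu$.

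By Lemma 1, there are $o(N/c)$ events of the first kind. The other two properties have probabilities exponentially small in $c$, since the relevant means are at least $0.45c$ and at most $\varepsilon c/2$. Thus whp $|T_0|=o(N/c)$.

Start from $T=T_0$. As long as some event outside $T$ is met by more than $\varepsilon c$ agents of $\partial T$ with $w_i\le L'$, add it to $T$. Each addition increases $\mathrm{col}_{L'}(T)$ by more than $\varepsilon c$. By Lemma 3 for $(L',\varepsilon/2)$, the process stops with $|T|\le2|T_0|$. By (8), $|\partial T|=o(N)$.

Every $\mu\notin T$ is now met by at most $2\varepsilon c$ agents of $\partial T$. With $J=I\setminus\partial T$, it therefore satisfies $\sum_{i\in J}|\xi_i^\mu|\ge c/4$.

*Step 2: the agents of $J$ control the other events.* Let $y$ vanish on $T$. Let $V\subset T^c$ index its $k_0=\lfloor\eta N/c\rfloor$ largest coordinates in modulus, and put

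$$X=c\|y_V\|_1,\qquad Y=\sqrt{cN}\,\|y_{V^c}\|_2,\qquad \Phi(y)=\sum_{i\in J}|\xi_i\cdot y| .$$

We claim that whp, for all such $y$,

$$\Phi(y)\ge\kappa'(X+Y),\tag{10}$$

where $\kappa'>0$ does not depend on $\varepsilon$.

We first use the expander argument of [16]. Order $V$ by decreasing $|y^\mu|$. Let $b^\mu$ count the agents of $J$ that meet both $\mu$ and an earlier event. Keeping each agent's first term and subtracting her later ones gives

$$\Phi(y_V)\ge\sum_{\mu\in V}|y^\mu|\,(c/4-2b^\mu).$$

By Lemma 3, the first $k$ of the $b^\mu$ sum to at most $ck/16$. Summation by parts gives $\Phi(y_V)\ge X/8$. By (9), $\Phi(y)\ge X/8-C_0Y$, which proves (10) if $X\ge16C_0Y$.

Otherwise rescale $y$ so that $Y=N$. If $k_0\ge1$, then $\|y_{V^c}\|_\infty\le X/(ck_0)\le K$. If $k_0=0$, then $\|y\|_\infty\le\sqrt{N/c}\le\eta^{-1/2}\le K$. Lemma 4 gives

$$\Phi(y)\ge\Psi_V(y_{V^c})-|\partial T|\ge\kappa N/2 .$$

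Since $X+Y\le17C_0N$, this proves (10).

*Step 3: correction.* Let $m^*$ minimize (3). Let $m^1$ agree with $m^*$ on $\partial T$ and with $m^0$ elsewhere, and let $v$ be the restriction of $r(m^1)$ to $T^c$. Step 1 gives $\|v\|_\infty\le5\varepsilon c$. Lemmas 1 and 2 give $\|v\|_2=o(\sqrt{cN})$. Choose $\varepsilon$ with $5\varepsilon<(1-\ell)\kappa'$. Then, for all $y$ vanishing on $T$,

$$|v\cdot y|\le5\varepsilon X+o(1)Y\le(1-\ell)\Phi(y).$$

The right side is the support function of the compact convex set $\{\sum_{i\in J}u_i\xi_i:|u_i|\le1-\ell\}\subset\mathbb R^{T^c}$. Hence this set contains $-v$.

For the corresponding $u$, the point $m^1+u$ lies in $[-1,1]^N$. Its returns vanish outside $T$. On $T$ they equal $r_*$, because only agents of $\partial T$ act there. Minimality of $m^*$ and $\rho^\mu>0$ force $S\subset T$. ∎

### A.5 Clusters of predictable events

Here and in A.6 the entries are independent. Link two events of $S$ if some agent meets both, and call the connected components *clusters*.

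Fix a set $V$ of $k$ events and signs $\sigma\in\{\pm1\}^V$. Let $e_i$ be the number of nonzero entries of agent $i$ on $V$, counting both strategies. Call $i$ *multiple* if $e_i\ge2$. Define

$$Z_i=\begin{cases}e_i&\text{if }e_i\ge2,\\-1&\text{if }e_i=1\text{ and the entry, at }\mu\text{ say, equals }-\sigma^\mu,\\0&\text{otherwise.}\end{cases}$$

Suppose that $V$ is a union of clusters and that $\sigma=\mathrm{sign}\,r_*$. For an agent with $e_i=1$, the derivative in $m_i$ of the sum in (3) is $2\rho^\mu r_*^\mu\xi_i^\mu\neq0$. So she is frozen: she always trades at $\mu$ if her entry opposes $\sigma^\mu$, and never otherwise. Since $\sigma^\mu r_*^\mu>0$, each $\mu\in V$ satisfies

$$\#\{\text{nonzero entries of multiple agents at }\mu\}-\#\{\text{opposing entries of other agents at }\mu\}\ge1.\tag{11}$$

Summing over $\mu$ gives $\sum_iZ_i\ge k$.

For fixed $(V,\sigma)$ the $Z_i$ are independent. With $h_i=kf_i$ and $t\ge1$,

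$$\mathbb E\,t^{Z_i}\le\exp\{-(1-1/t)h_i+3h_it\min(1,2h_it)\}.\tag{12}$$

If $2h_it\le1$, this follows from $\mathrm{Prob}(Z_i=-1)\ge h_i-2h_i^2$ and $\mathrm{Prob}(e_i=j)\le(2h_i)^j/j!$. Otherwise it follows from $\mathbb E\,t^{e_i}\le e^{2h_it}$.

*Proof of Theorem 1(b).* Let $\varepsilon<1$ and $t=3/\varepsilon$. By Lemma 5 we need only consider $k=o(N/c)$. Uniform integrability then gives $\sum_ih_i\min(1,2h_it)=o(kc)$. So (12) yields $\mathrm{Prob}(\sum_iZ_i\ge k)\le e^{-(1-\varepsilon/2)kc}$. There are at most $(2eP/k)^k$ choices of $(V,\sigma)$. The sum over $k>Pe^{-(1-\varepsilon)c}$ is at most $\sum_{k\ge1}(2e^{1-\varepsilon c/2})^k\to0$. ∎

A cluster is a *star* if it has exactly one multiple agent, its center, and she has exactly one nonzero entry on each of its events. Other clusters, and their events, are *exceptional*.

Stars can be solved exactly. By (11), no other agent has an opposing entry on a star, so all other agents abstain there. If the center $i$ trades at $\mu$ with strategy $s$, then $r_*^\mu=x_sa^\mu_{s,i}$, where $x_\pm=(1\pm m_i^*)/2$. In particular $x_s>0$ and $\mu$ is unanimous.

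Let $\rho_s$ be the total probability of the events of the star on which strategy $s$ trades. The derivative in $m_i$ is $\rho_+x_+-\rho_-x_-$. If $\rho_-=0$, it is positive, which forces $x_+=0$, a contradiction. The case $\rho_+=0$ is symmetric. Hence the center is frustrated, $m_i^*$ is interior, and

$$x_\pm=\frac{\rho_\mp}{\rho_++\rho_-}.\tag{13}$$

Write $n=Pe^{-c}$ and $b=n\|f\|_2^2=\sum_if_i\lambda_i$, so that $\Lambda=nb$.

**Lemma 6.** *Suppose that $\max_i\lambda_i=O(1)$ and $b\le e^{-\vartheta c}$ for a fixed $\vartheta\in(0,1)$. On an event of probability $1-o(1)$:*

*(a) the expected number of exceptional events is $O((1+\Lambda)e^{-\vartheta c/5})$;*

*(b) the expected number of stars with $k\ge2$ events is at most $\sum_i(12\lambda_i)^k/k!$.*

*Proof.* By Theorem 1(b) we may restrict to clusters with $k\le ne^{\vartheta c/2}$. For these, $k\|f\|_2^2\le e^{-\vartheta c/2}$.

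A *slot* is a triple $(i,s,\mu)$. Let $Q$ be a set of slots on $V$ involving at most $k$ agents. We claim that, for large $N$,

$$\mathrm{Prob}(V\text{ is a cluster and all entries in }Q\text{ are nonzero})\le\Big(\frac{6e^{-c}}c\Big)^k\prod_{(i,s,\mu)\in Q}cf_i.\tag{14}$$

Condition on these entries being nonzero, and take $t=c$. An agent with $q_i\ge1$ slots in $Q$ has $\mathbb E\,c^{Z_i}\le c^{q_i}e^{-h_i+3ch_i}$. For the other agents use (12). The error terms in the exponent total at most

$$3ck\sqrt k\,\|f\|_2+6c^2k^2\|f\|_2^2=o(k).$$

So $\sum_iZ_i\ge k$ has conditional probability at most $c^{|Q|-k}e^{-kc+k+o(k)}$. Summing over the $2^k$ signs and using $2e<6$ proves (14).

Every cluster is spanned by a tree whose vertices are its $k$ events and $j\le k-1$ agents of degree at least two, and whose $k+j-1$ edges are nonzero slots. By (14), such a tree has weight $c^{j-1}(6e^{-c})^k\prod_{\text{edges}}f_i$. The case $j=1$ gives (b).

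*Trees with $j\ge2$.* Let $R_l$ be the sum of $x^j(6e^{-c})^k\prod_{\text{edges}}f_i$ over all such trees, with any $j$, that are rooted at an event and have depth at most $2l$. The root carries a set of agents, and each of them carries a nonempty set of rooted subtrees. Each edge has two possible slots. Allowing labels to repeat only increases the sum, so

$$R_0=6n,\qquad R_{l+1}\le6n\exp\Big\{2x\sum_if_i\big(e^{2f_iR_l}-1\big)\Big\}.$$

If $R_l\le12n$, the exponent is at most $Cxb$, because the $\lambda_i$ are bounded. With $x=\ln2/(Cb)$, induction gives $R_l\le12n$ for all $l$. Since $x\ge c$, the rooted trees with $j\ge2$ have total weight at most

$$c^{-1}(c/x)^2\cdot12n=O(cb\Lambda).$$

Rooting counts each event of the cluster, so this bounds the expected number of events concerned.

*Trees with $j=0$.* By (11), a cluster with one event has an agent with two entries on it. By (14) the total weight is at most $6cb$.

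*Trees with $j=1$, when the cluster is not a star.* Either the agent of the tree has a further nonzero slot on $V$, or another agent has two. Adding these to $Q$ multiplies the weight by at most $kc\|f\|_2+2k^2c^2\|f\|_2^2=O(k^2ce^{-\vartheta c/4})$. Moreover $\sum_{k\ge2}k^3\sum_i(12\lambda_i)^k/k!=O(\Lambda)$.

Adding the three contributions proves (a). ∎

### A.6 Counting frustrated agents

Replace the row of every non-unanimous event by zero. This does not change who is frustrated. Let $q=\prod_i(1-f_i/2)^2\le e^{-c}$ be the probability that a row contains no $-1$. The modified rows are independent, and each can be generated as follows:

- with probability $q$, draw a row conditioned to contain no $-1$;
- with probability $q$, draw a row conditioned to contain no $+1$;
- otherwise take the zero row.

Indeed, this gives every nonzero row its correct probability.

Let $B\sim\mathrm{Bin}(P,2q)$ count the rows of the first two types. Their entries are independently nonzero with probabilities $p_i=f_i/(2-f_i)$. Given $B$, the agents are therefore frustrated independently, with probabilities $\pi_i=[1-(1-p_i)^B]^2$. If $\|f\|_2\to0$ and $n\to\infty$, then whp $B=(2+o(1))n$, and uniformly in $i$

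$$\pi_i=\big(1-e^{-(1+o(1))\lambda_i}\big)^2.\tag{15}$$

*Proof of Theorem 2.* We have $-\ln[1-(1-e^{-\lambda})^2]\asymp\min(\lambda,\lambda^2)$. So the product in (5) tends to 1 exactly when $\Lambda\to0$, and to 0 exactly when $\Lambda\to\infty$.

We prove (5) along subsequences. If $c\ge2\ln N$, then $\Lambda\to0$, and Theorem 1(b) gives $H=0$ whp. Otherwise $\|f\|_2^2\le c^2N^{-\theta}\to0$, and we may assume that $\Lambda$ has a limit in $[0,\infty]$. If the limit is not zero, then $n=\sqrt\Lambda/\|f\|_2\to\infty$ and (15) applies.

If $\Lambda\to\infty$, then (15) provides a frustrated agent whp, so $H>0$.

If $\Lambda$ is bounded, so are the $\lambda_i$, and $b=\sqrt\Lambda\,\|f\|_2\le e^{-\theta c/5}$. By Lemma 6(a), whp every cluster is a star. Hence whp $H>0$ holds exactly when some agent is frustrated. If $\Lambda\to0$, Lemma 6(b) excludes stars. If the limit is positive, (15) gives (5). ∎

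*Proof of Theorem 4.* Here $\Lambda\asymp Nc^2e^{-2c}\to\infty$, $\max_i\lambda_i=O(ce^{-c})$ and $b=O(c^2e^{-c})$. So (15) applies, and Lemma 6 applies with $\vartheta=\frac12$. By Chebyshev's and Markov's inequalities, whp:

- there are $(1+o(1))\Lambda$ frustrated agents;
- there are at most $\Lambda e^{-c/12}$ exceptional events;
- the stars with $k\ge3$ contain $o(\Lambda)$ events.

Every frustrated agent plays some strategy with positive probability. A unanimous event $\mu$ on which that strategy trades lies in $S$. She is multiple in its cluster, since otherwise she would abstain at $\mu$. Hence she is the center of a star, or she meets a unanimous exceptional event.

The number of agents of the second kind is at most the number of exceptional events plus the number of pairs of frustrated agents that meet a common unanimous event. Given $B=O(n)$, the expected number of such pairs is at most $B(\sum_i2Bp_i^2)^2=O(b\Lambda)=o(\Lambda)$.

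Distinct stars have distinct frustrated centers. So there are $(1+o(1))\Lambda$ stars with two events, and $o(\Lambda)$ other predictable events. Eq. (13) gives (7).

For uniform $\rho$, each pair contributes $1/2$ to $PH$. Larger stars have $|r_*^\mu|\le1$ and contribute $o(\Lambda)$. Since $|r_*^\mu|\le d^\mu$, Eq. (8) bounds the contribution of the exceptional events by $64c^2\Lambda e^{-c/12}+Ne^{-3c}=o(\Lambda)$. Thus $H=(1+o(1))\Lambda/(2P)$. ∎

### A.7 The common calendar

*Proof of Theorem 3.* Put $\varkappa=1-\sqrt3/2=1/(4+2\sqrt3)$. Given $(V,\sigma)$, now define $Z_i=d_i(V)$ if $d_i(V)\ne1$, and $Z_i=\min_s\sigma^\mu a^\mu_{s,i}$ if $\mu$ is the only event of $V$ met by $i$. As in A.5, taking $V=S\neq\emptyset$ and $\sigma=\mathrm{sign}\,r_*$ gives $\sum_iZ_i>0$.

Given $d_i(V)=1$, the variable $Z_i$ equals $1$ with probability $1/4$ and $-1$ otherwise, so $3^{Z_i/2}$ has mean $\sqrt3/2$. The proof of (12) then gives

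$$\mathbb E\,3^{Z_i/2}\le\exp\{-\varkappa h_i+Ch_i\min(1,h_i)\}.$$

By Lemma 5 and uniform integrability,

$$\mathrm{Prob}(H>0)\le o(1)+\sum_{k\ge1}\big(2Pe^{-(\varkappa-o(1))c}\big)^k,$$

which proves the first claim.

Conversely, $H>0$ whenever $M^\mu=\sum_i\min_sa^\mu_{s,i}$ is positive for some $\mu$. For $c=O(\ln N)$, uniform integrability gives $\sum_if_i^2=o(c)$. Therefore

$$c^{-1}\ln\mathbb E\,e^{tM^\mu}\to\tfrac14e^t+\tfrac34e^{-t}-1\qquad(t\in\mathbb R).$$

This limit is smooth, and its minimum is $-\varkappa$. The Gärtner–Ellis theorem gives $\mathrm{Prob}(M^\mu>0)=e^{-(\varkappa+o(1))c}$. The $P$ variables $M^\mu$ are independent, and the second claim follows. ∎
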